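\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{What the approximate Karush--Kuhn--Tucker condition certifies\\
in convex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
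\maketitle

\begin{abstract}
Tuyen, Yao and Wen (Optim Lett 13:163--174, 2019) showed that, in a convex multiobjective problem, an approximate Karush--Kuhn--Tucker (AKKT) condition implies weak efficiency if a complementarity sum also tends to zero. We determine what AKKT implies by itself. A point satisfies it exactly when it is weak efficient on some limit of perturbed feasible sets. We classify the families of such limits and realize each of them by two smooth convex inequalities. It follows that AKKT is sufficient for every convex description of a set if and only if the set has interior or is affine. On a bounded feasible set, the AKKT points always form a connected set. We also prove that the AKKT stopping test has linear accuracy for convex quadratic constraints, with no constraint qualification, and that recognizing AKKT points of convex problems is NP-hard.
\end{abstract}

\section{Introduction}

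The approximate Karush--Kuhn--Tucker (AKKT) condition asks that the KKT system be solvable, up to a vanishing error, at points converging to a given feasible point. It holds at every local minimizer and is the limiting form of a standard stopping test; see \cite{AHM,BM}. For nonconvex constraints it can be very weak \cite{KRS}. For convex problems one expects more, since the exact KKT condition is then sufficient. Yet the sufficiency theorems that avoid constraint qualifications assume more than AKKT. Andreani, Mart\'inez and Svaiter \cite{AMS} require each product of a multiplier and a constraint value to tend to zero. Haeser and Schuverdt \cite{HS} impose a condition on the sum of these products. A similar term appears in the sequential multiplier rules of convex analysis \cite{JLD}.

\medskip
Giorgi, Jim\'enez and Novo \cite{GJN} brought these ideas to smooth multiobjective problems, and Tuyen, Yao and Wen \cite{TYW} to locally Lipschitz ones; see \cite{TXS} for cone constraints. The sufficiency theorem \cite[Theorem 3.2]{TYW} again assumes that the sum converges to zero (condition SCZ). Some such assumption is needed. Consider
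\begin{equation}\label{first}
\min\ z\quad\text{subject to}\quad \sqrt{z^2+y^2}-z\le 0,\quad y=0.
\end{equation}
At $(z,1/k)$ the derivative of the first constraint with respect to $z$ is negative, so suitable multipliers cancel the gradient of the objective. Thus every feasible point satisfies AKKT, although only the origin is optimal.

\medskip
This leads to the following question: {\em Which points of a convex multiobjective problem satisfy AKKT when SCZ is not imposed?} We have not found it addressed in the literature. Theorem \ref{structure} shows that they are the weak efficient points of the {\em limit sets} of the constraints, that is, of the limits of feasible sets whose right-hand sides tend to zero. Theorem \ref{classification}, the main result, gives necessary and sufficient conditions for a family of sets to be the family of limit sets of a convex system. These two theorems tell us exactly for which systems, and for which feasible sets, SCZ can be dropped. They also describe the false AKKT points that appear otherwise. Theorem \ref{rate} measures the accuracy of the stopping test for polynomial constraints, and Theorem \ref{hard} shows that AKKT points of convex problems are hard to recognize.

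\medskip
The closest earlier work on limit sets belongs to parametric optimization. It is classical that the solution set of a convex system need not be lower semicontinuous in the right-hand side, and that it is so for weakly analytic convex constraints \cite{BGKKT}. Theorem \ref{classification} lists all the ways in which lower semicontinuity can fail. Reading AKKT through perturbed constraints is a known idea (see, e.g., \cite{Mehlitz}), and Theorem \ref{structure} combines it with the argument behind Attouch's theorem \cite[Theorem 12.35]{RW}. The chain condition in Theorem \ref{classification} is modelled on the order arcs of hyperspace theory \cite{Nadler}.

\medskip
Section \ref{prelim} collects the facts on set convergence and convex analysis that we need. All results are stated and proved in Section \ref{main}.

\section{Preliminaries}\label{prelim}

The Euclidean norm is denoted by $\|\cdot\|$ and the distance to a set $S$ by $d_S$. For $u\in\R^m$ we put $|u|:=\max_i|u_i|$ and $\mathbf 1:=(1,\dots,1)$. Inequalities between vectors are componentwise. The interior, relative interior, recession cone and support function of a convex set $S$ are $\inte S$, $\ri S$, $\rec S$ and $\sigma_S$. Objective and constraint functions are finite everywhere.

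\begin{definition}(See \cite[Chapter 4]{RW})
Nonempty closed sets $S_k\subset\R^n$ {\em converge} to a nonempty closed set $S$ if $d_{S_k}\to d_S$ pointwise. Equivalently, every point of $S$ is a limit of points $x^k\in S_k$, and every cluster point of a sequence $x^k\in S_k$ lies in $S$.
\end{definition}

Distance functions are $1$-Lipschitz, so this convergence is induced by the separable metric
\[
\rho(S,S'):=\int_{\R^n}|d_S(x)-d_{S'}(x)|\,e^{-\|x\|}\,dx .
\]
This metric is additive along inclusions:
\begin{equation}\label{additive}
S\subset S'\subset S''\ \Longrightarrow\ \rho(S,S'')=\rho(S,S')+\rho(S',S'').
\end{equation}

\begin{proposition}\label{sets}{\rm (See \cite[Chapter 4]{RW})}
A sequence of closed sets that all meet a fixed ball has a convergent subsequence. Limits preserve convexity and inclusions. An increasing sequence converges to the closure of its union. A decreasing sequence converges to its intersection, if this is nonempty.
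\end{proposition}

\begin{proposition}\label{slices}
Let $G\subset\R^n\times[0,\infty)$ be closed and convex, and suppose that all slices $G_t:=\{x:(x,t)\in G\}$, $t\ge0$, are nonempty. Then $t\mapsto G_t$ is continuous.
\end{proposition}

Indeed, $t\mapsto d_{G_t}(x)$ is finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous.

\begin{proposition}\label{convex}{\rm (See \cite[Sections 8, 10, 12 and 14]{Rock})}
\begin{enumerate}
\item[(i)] If $g\colon\R^n\to\R^m$ has convex components, then all nonempty sets $\{x:g(x)\le u\}$ have the same recession cone.
\item[(ii)] A finite convex function that is constant on a line is constant on each parallel line.
\item[(iii)] Let $S$ be nonempty, closed and convex. Then the closure of $\dom\sigma_S$ is the polar of $\rec S$. Moreover, $\sigma_S$ is continuous on $V:=\ri\dom\sigma_S$, and $S=\{x:\langle v,x\rangle\le\sigma_S(v)\ \forall v\in V\}$.
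\end{enumerate}
\end{proposition}

Let $1=M_0\le M_1\le\cdots$ be a logarithmically convex sequence. The {\em Denjoy--Carleman class} $C^M$ consists of the $C^\infty$ functions $\varphi$ such that, on each compact set, $|\partial^\alpha\varphi|\le A^{|\alpha|+1}M_{|\alpha|}$ for some $A$ and all multi-indices $\alpha$ (here $|\alpha|$ is the order of $\alpha$). It is called {\em quasianalytic} if $\sum_jM_j/M_{j+1}=\infty$.

\begin{proposition}\label{DC}{\rm (See \cite[Section 1.3]{Hor})}
If $C^M$ is quasianalytic, then a function in $C^M(\R)$ that is constant on an interval is constant. Otherwise $C^M(\R)$ contains a nonzero nonnegative function with compact support.
\end{proposition}

\section{Main results}\label{main}

Let $f\colon\R^n\to\R^p$ and $g\colon\R^n\to\R^m$ have convex components. We study the problem
\begin{equation}\label{MOP}
\min\nolimits_{\R^p_+} f(x)\quad\text{subject to}\quad x\in\F:=\{x\in\R^n: g(x)\le0\},\tag{MOP}
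\end{equation}
where $\F\neq\emptyset$. We call $g$ a {\em convex description} of $\F$.

An affine equation $h=0$ always stands for the two inequalities $\pm h\le0$. Nothing is lost in this way. In both conditions AKKT and AKKT$'$ of \cite{TYW}, such an equation contributes an arbitrary real multiple of $\nabla h$, and so do the two inequalities.

Let $\Lambda$ be the unit simplex of $\R^p$, and put $f_\lambda:=\sum_l\lambda_lf_l$. A point $\bar x\in S$ is {\em weak efficient on $S$} if no $x\in S$ satisfies $f_l(x)<f_l(\bar x)$ for all $l$. For convex $S$, separation shows that this holds if and only if $\bar x$ minimizes $f_\lambda$ on $S$ for some $\lambda\in\Lambda$. For $\lambda\in\Lambda$ and $\mu\in\R^m_+$, put
\[
\mathfrak m(x;\lambda,\mu):=\min\Big\{\Big\|\sum_{l=1}^p\lambda_l\xi_l+\sum_{i=1}^m\mu_i\eta_i\Big\|:\ \xi_l\in\partial f_l(x),\ \eta_i\in\partial g_i(x)\Big\}.
\]

\begin{definition}(See \cite{BM,TYW})
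\begin{enumerate}
\item[(i)] A point $\bar x\in\F$ is an {\em AKKT point} if there are $x^k\to\bar x$, $\lambda^k\in\Lambda$ and $\mu^k\in\R^m_+$ such that $\mathfrak m(x^k;\lambda^k,\mu^k)\to0$, and $\mu^k_i=0$ for large $k$ whenever $g_i(\bar x)<0$.
\item[(ii)] For $\eps>0$, a point $x$ is an {\em $\eps$-AKKT point with weight $\lambda\in\Lambda$} if $g(x)\le\eps\mathbf 1$ and $\mathfrak m(x;\lambda,\mu)\le\eps$ for some $\mu\in\R^m_+$ with $\mu_i=0$ whenever $g_i(x)<-\eps$.
\end{enumerate}
\end{definition}

The AKKT points are exactly the limits of $\eps_k$-AKKT points with $\eps_k\to0$. To pass from (i) to (ii), take $\eps_k=1/k+\mathfrak m(x^k;\lambda^k,\mu^k)+|g(x^k)-g(\bar x)|$. By \cite[Theorem 3.1]{TYW}, every point that is weak efficient on $\F$ is an AKKT point. We say that {\em AKKT is sufficient for $g$} if the converse holds for every $p$ and every convex $f$.

\begin{definition}
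Put $\F(u):=\{x:g(x)\le u\}$. A nonempty closed set $C$ is a {\em limit set} of $g$ if $\F(u^k)\to C$ for some $u^k\to0$ with $\F(u^k)\ne\emptyset$. The family of all limit sets is denoted by $\Lim(g)$.
\end{definition}

Every limit set is a convex subset of $\F$, and $\F\in\Lim(g)$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] If $x$ is an $\eps$-AKKT point with weight $\lambda$, then there is $u$ with $|u|\le\eps$ and $x\in\F(u)$ such that
\begin{equation}\label{basicineq}
f_\lambda(x)\le f_\lambda(x')+\eps\|x'-x\|\quad\text{for all }x'\in\F(u).
\end{equation}
\item[(ii)] If $\lambda\in\Lambda$, $z$ minimizes $f_\lambda+\langle v,\cdot\rangle$ on $\F(u)$, and $\eps>\max\{|u|,\|v\|\}$, then every neighborhood of $z$ contains an $\eps$-AKKT point.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $u_i:=\max\{g_i(x),-\eps\}$, and let $\xi_l,\eta_i$ attain $\mathfrak m(x;\lambda,\mu)$. Let $x'\in\F(u)$. If $\mu_i>0$, then $u_i=g_i(x)$, so $\langle\eta_i,x'-x\rangle\le g_i(x')-g_i(x)\le0$. Hence
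\[
f_\lambda(x')-f_\lambda(x)\ge\Big\langle\sum_l\lambda_l\xi_l+\sum_i\mu_i\eta_i,\ x'-x\Big\rangle\ge-\eps\|x'-x\|.
\]

(ii) Apply \cite[Theorem 3.1]{TYW} to the objective $f_\lambda+\langle v,\cdot\rangle$ and the constraints $g-u\le0$. By the convex sum rule, we get $x^j\to z$ and $\mu^j\ge0$ with $\limsup_j\mathfrak m(x^j;\lambda,\mu^j)\le\|v\|<\eps$. For large $j$ we have $g(x^j)\le\eps\mathbf 1$. Moreover, $\mu_i^j>0$ then forces $g_i(z)=u_i$, and so $g_i(x^j)>-\eps$.
\end{proof}

\begin{theorem}\label{structure}
A point $\bar x$ is an AKKT point of \eqref{MOP} if and only if it is weak efficient on some $C\in\Lim(g)$.
\end{theorem}

\begin{proof}
Let $x^k\to\bar x$ be $\eps_k$-AKKT points with weights $\lambda^k$, where $\eps_k\to0$. Take $u^k$ from Lemma \ref{basic}(i). Along a subsequence, $\lambda^k\to\lambda\in\Lambda$ and $\F(u^k)\to C\ni\bar x$. Every point of $C$ is a limit of points of $\F(u^k)$, so \eqref{basicineq} shows that $\bar x$ minimizes $f_\lambda$ on $C$.

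Conversely, let $\bar x$ minimize $f_\lambda$ on $C=\lim\F(u^k)$, where $u^k\to0$. Let $z^k$ minimize the coercive function $\phi:=f_\lambda+\frac12\|\cdot-\bar x\|^2$ on $\F(u^k)$. Comparison with points of $\F(u^k)$ tending to $\bar x$ gives $\limsup\phi(z^k)\le\phi(\bar x)$. Thus $\{z^k\}$ is bounded, and each of its cluster points minimizes $\phi$ on $C$. Therefore $z^k\to\bar x$. By convexity, $z^k$ also minimizes $f_\lambda+\langle z^k-\bar x,\cdot\rangle$ on $\F(u^k)$. Lemma \ref{basic}(ii) now gives $\eps_k$-AKKT points converging to $\bar x$ with $\eps_k\to0$.
\end{proof}

\begin{corollary}\label{criterion}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] AKKT is sufficient for $g$;
\item[(ii)] for every linear scalar objective, every AKKT point is a minimizer;
\item[(iii)] $\Lim(g)=\{\F\}$;
\item[(iv)] $\F(u^k)\to\F$ whenever $u^k\to0$ and $\F(u^k)\neq\emptyset$.
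\end{enumerate}
\end{corollary}

\begin{proof}
The implications (iv)$\Rightarrow$(iii)$\Rightarrow$(i)$\Rightarrow$(ii) are clear from Theorem \ref{structure}.

Suppose that $C\in\Lim(g)$ and $x\in\F\setminus C$. The projection $\bar x$ of $x$ onto $C$ minimizes $\langle\bar x-x,\cdot\rangle$ on $C$ but not on $\F$. Hence (ii) implies (iii).

If (iv) fails, there are $x\in\F$, $c>0$ and $u^k\to0$ with $c\le d_{\F(u^k)}(x)<\infty$. Since $x\in\F(u^k+|u^k|\mathbf 1)$, Proposition \ref{slices} gives $t_k\in[0,|u^k|]$ such that $\F(u^k+t_k\mathbf 1)$ is at distance exactly $c$ from $x$. A subsequence of these sets converges to a limit set that misses $x$, so (iii) fails.
\end{proof}

It remains to find out which families $\Lim(g)$ occur. Put
\[
\theta(s):=\int_0^{\max\{s,0\}}e^{-1/t}\,dt .
\]
This function is convex and $C^\infty$, vanishes exactly on $(-\infty,0]$, and satisfies $0\le\theta'\le1$. The next lemma adds a boundedness property to a theorem of Azagra and Ferrera \cite{AF}.

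\begin{lemma}\label{zero}
Let $C\subset\F$ be nonempty closed convex subsets of a Euclidean space with $\rec C=\rec\F$. Then there is a convex $C^\infty$ function $\varphi_C\ge0$ that has zero set $C$ and is bounded on $\F$.
\end{lemma}

\begin{proof}
By Proposition \ref{convex}(iii), the convex sets $\dom\sigma_C$ and $\dom\sigma_\F$ have the same closure, and hence the same relative interior $V$. Let $\{v_j\}$ be dense in $V$ and put
\[
\varphi_C(z):=\sum_{j\ge1}b_j\,\theta\big(\langle v_j,z\rangle-\sigma_C(v_j)\big).
\]
Each term is bounded on $\F$, because $\sigma_\F(v_j)<\infty$. Choose $b_j>0$ so small that the $j$th term is at most $2^{-j}$ on $\F$ and has $C^j$ norm at most $2^{-j}$ on the ball of radius $j$. The zero set is $C$ by Proposition \ref{convex}(iii).
\end{proof}

\begin{theorem}\label{classification}
Let $\F\subset\R^n$ be nonempty, closed and convex. If $\inte\F\ne\emptyset$, then $\Lim(g)=\{\F\}$ for every convex description $g$ of $\F$. If $\inte\F=\emptyset$, then a family $\C$ of nonempty closed sets equals $\Lim(g)$ for some convex description $g$ of $\F$ if and only if the following conditions hold:
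\begin{enumerate}
\item[\rm(C1)] every $C\in\C$ is a convex subset of $\F$ with $\rec C=\rec\F$;
\item[\rm(C2)] $\C$ contains $\F$ and is closed with respect to $\rho$;
\item[\rm(C3)] for all $C\in\C$ and $\eps>0$, there is a chain $C=C_0\subset C_1\subset\dots\subset C_N=\F$ in $\C$ with $\rho(C_j,C_{j+1})\le\eps$ for all $j<N$.
\end{enumerate}
In this case one can take $m=2$, with $g_1$ affine and $g_2$ of class $C^\infty$.
\end{theorem}

\begin{proof}
Suppose that $x\in\inte\F$, $u^k\to0$ and $\F(u^k)\neq\emptyset$. If $g_i(x)<0$, then $g_i(x)\le u_i^k$ for large $k$. If $g_i(x)=0$, then the convex function $g_i$ has a local maximum at $x$. It is therefore constant near $x$, so $x$ is a global minimizer of $g_i$, and again $g_i(x)\le u^k_i$. Thus every limit set contains $\inte\F$, which proves the first assertion.

\smallskip
{\em Necessity.} Condition (C2) follows by a diagonal argument. Let $\F(u^k)\to C$ with $u^k\to0$. By Proposition \ref{convex}(i), $\F(u^k)+\rec\F\subset\F(u^k)$. Hence $C+\rec\F\subset C\subset\F$, and (C1) follows.

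For fixed $k$, the sets $\F(u^k+t\mathbf 1)$, $0\le t\le|u^k|$, form an increasing path, which is continuous by Proposition \ref{slices}. Its last set lies between $\F$ and $\F(2|u^k|\mathbf 1)$, so it converges to $\F$ as $k\to\infty$. Given $N$, use \eqref{additive} to divide each path into $N$ parts of equal $\rho$-length. Along a subsequence, all $N+1$ division sets converge. Their limits form a chain in $\Lim(g)$ from $C$ to $\F$ with steps $\rho(C,\F)/N$. This proves (C3).

\smallskip
{\em Sufficiency.} A rigid motion changes $\rho$ only by a bounded factor, so we may assume that $\F\subset\R^{n-1}\times\{0\}$. We identify this hyperplane with $\R^{n-1}$, write $x=(z,y)$, and apply Lemma \ref{zero} in $\R^{n-1}$.

\smallskip
{\em Step 1: a function that follows one chain.} Let $C\in\C$ and $\eps>0$. We construct a convex $C^\infty$ function $\psi\ge0$ on $\R^{n-1}$, bounded on $\F$ and with zero set $C$, such that for every $t\ge0$:
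\begin{equation}\label{alternative}
\F\subset\{\psi\le t\},\quad\text{or}\quad C'\subset\{\psi\le t\}\ \text{ and }\ \rho(C',\{\psi\le t\})\le2\eps\ \text{ for some }C'\in\C .
\end{equation}
Take a chain as in (C3) and write $\varphi_j:=\varphi_{C_j}$. Put $c_0:=1$ and $t_0:=0$. For $j=1,\dots,N$ in turn, put
\[
t_j:=\sup_{C_j}\sum_{i<j}c_i\varphi_i<\infty,
\]
and choose $c_j>0$ so large that $\rho(C_j,\{c_j\varphi_j\le t_j\})\le\eps$. This is possible by Proposition \ref{sets}. Let $\psi:=\sum_{j=0}^Nc_j\varphi_j$. Its zero set is $C$, and $\psi\le t_j$ on $C_j$.

Given $t\ge0$, let $j$ be the largest index with $t_j\le t$. If $j=N$, the first alternative in \eqref{alternative} holds. Otherwise
\[
C_j\subset\{\psi\le t\}\subset\{c_{j+1}\varphi_{j+1}\le t_{j+1}\},
\]
and \eqref{additive} gives the second alternative with $C'=C_j$. Every positive multiple of $\psi$ has the required properties as well.

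\smallskip
{\em Step 2: the constraints.} Choose $C^k\in\C$, $k\ge1$, so that every member of $\C$ is the limit of a subsequence. Put $y_k:=2^{-k}$ and $J_k:=(\frac34y_k,\frac54y_k)$. These intervals are pairwise disjoint. Let $\psi_k$ be given by Step 1 for $C^k$ and $\eps=1/k$, scaled so that $\psi_k\le(y_k/4)^2$ on $\F$. Define
\begin{gather*}
R(z,y):=\varphi_\F(z)+\sum_{k\ge1}a_k\,\theta\big(\psi_k(z)-(y-y_k)^2\big),\\
g_1(z,y):=-y,\qquad g_2(z,y):=y+y^2+R(z,y).
\end{gather*}
Here $a_k\in(0,2^{-k}]$ are so small that the series converges locally uniformly with all derivatives. Note that $R\ge0$, and that
\begin{equation}\label{vanish}
\text{the $k$th term of the series vanishes whenever $z\in\F$ and $y\notin J_k$.}
\end{equation}
It follows that $\{g_1\le0,\ g_2\le0\}=\F$.

The function $(\alpha,\beta)\mapsto\beta+\theta(\alpha-\beta)$ is convex and nondecreasing in both variables. Substituting $\alpha=\psi_k(z)$ and $\beta=(y-y_k)^2$, and adding an affine function, we see that $y^2+\theta(\psi_k(z)-(y-y_k)^2)$ is convex. Since $\sum a_k\le1$, the function $g_2$ is convex. Moreover, because $y_k>0$ and $0\le\theta'\le1$,
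\begin{equation}\label{monotone}
\partial_yg_2(z,y)\ge1+2y-2\max\{y,0\}>0\quad\text{for }y>-\tfrac12 .
\end{equation}

\smallskip
{\em Step 3: the limit sets.} For $|u|<\frac12$, put $y:=-u_1$, $s:=u_2-y-y^2$ and
\[
S(y,s):=\{z:R(z,y)\le s\}.
\]
By \eqref{monotone} and $R\ge0$,
\[
S(y,s)\times\{y\}\subset\F(u)\subset S(y,s)\times[y,u_2].
\]
Hence $\Lim(g)$ consists of the limits of nonempty sets $S(y,s)$ as $(y,s)\to0$. Nonemptiness forces $s\ge0$.

If $y$ lies in no $J_k$, then \eqref{vanish} gives $\F\subset S(y,s)\subset\{\varphi_\F\le s\}$. If $y\in J_k$, then the set where the $k$th term is at most $s$ has the form $\{\psi_k\le t\}$ with $t\ge0$, and \eqref{vanish} gives
\begin{equation}\label{sandwich}
\F\cap\{\psi_k\le t\}\subset S(y,s)\subset\{\varphi_\F\le s\}\cap\{\psi_k\le t\}.
\end{equation}
By \eqref{additive} and \eqref{alternative}, there are only two possibilities. Either $S(y,s)$ is within $\rho(\F,\{\varphi_\F\le s\})$ of $\F$, or $y\in J_k$ and $S(y,s)$ is within $2/k$ of a member of $\C$. Both bounds tend to zero as $(y,s)\to0$. So $\Lim(g)\subset\C$ by (C2).

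Finally, for $(y,s)=(y_k,0)$ we have $t=0$, and \eqref{sandwich} yields $S(y_k,0)=C^k$. Hence $\C\subset\Lim(g)$.
\end{proof}

The first consequence identifies the feasible sets for which SCZ is redundant, and the worst that can happen on the others.

\begin{corollary}\label{dichotomy}
AKKT is sufficient for every convex description of $\F$ if and only if $\inte\F\neq\emptyset$ or $\F$ is an affine subspace. If $\inte\F=\emptyset$, then $\F$ has a description by two convex $C^\infty$ inequalities such that, for every convex $f$ and every $\bar x\in\F$,
\[
\bar x\text{ is an AKKT point}\iff\bar x\text{ is weak efficient on }\bar x+\rec\F .
\]
If $\F$ is also bounded, then every feasible point is an AKKT point for every convex objective.
\end{corollary}

\begin{proof}
The case $\inte\F\neq\emptyset$ follows from Theorems \ref{structure} and \ref{classification}. Let $\inte\F=\emptyset$, and let $\C$ consist of all sets allowed by (C1). This family satisfies (C2). It also satisfies (C3): for $C\in\C$, the sets $\F\cap\{d_C\le t\}$ belong to $\C$, depend continuously on $t\ge0$, and increase to $\F$. So $\C$ is realized by two smooth inequalities. The smallest member of $\C$ containing $\bar x$ is $\bar x+\rec\F$, and Theorem \ref{structure} gives the equivalence.

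Every convex description $g$ satisfies $\Lim(g)\subset\C$. By Corollary \ref{criterion}, AKKT is sufficient for all of them if and only if $\C=\{\F\}$. This means that $\F=x+\rec\F$ for all $x\in\F$, that is, $\F$ is affine.
\end{proof}

Condition (C3), on the other hand, forces false AKKT points to be attached to true solutions.

\begin{corollary}\label{connected}
If $\F$ is bounded, then the set of AKKT points of \eqref{MOP} is compact and connected. If moreover $p=1$ and $\val(u):=\min_{\F(u)}f$, then the values of $f$ at AKKT points form the interval
\[
\Big[\val(0),\ \limsup_{u\to0,\ \F(u)\ne\emptyset}\val(u)\Big].
\]
\end{corollary}

\begin{proof}
The metric space $\Lim(g)$ is compact. By (C3), any two of its points are joined by $\eps$-chains for every $\eps>0$, so it is connected. Let $\Gamma$ be the set of triples $(\lambda,C,x)\in\Lambda\times\Lim(g)\times\F$ such that $x$ minimizes $f_\lambda$ on $C$. This set is compact, and its projection onto $\Lambda\times\Lim(g)$ has nonempty convex fibres. Hence $\Gamma$ is connected. By Theorem \ref{structure}, its projection to $\F$ is the set of AKKT points.

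The set $\F(\mathbf 1)$ is compact by Proposition \ref{convex}(i). Thus $\F(u^k)\to C$ implies $\val(u^k)\to\min_Cf$. The values at AKKT points are therefore the cluster values of $\val$ at $0$, the least of which is $\val(0)$.
\end{proof}

In particular, on a bounded feasible set, one AKKT point that is not weak efficient forces uncountably many. They may be very irregularly placed.

\begin{example}
Let $\F$ be compact and convex with empty interior, and let $f$ be linear with a unique minimizer $x^*$ on $\F$. Let $\gamma\colon[0,1]\to\F$ be any continuous path ending at $x^*$ along which $f$ strictly decreases. Put $C_t:=\conv\gamma([0,t])$. The sets $C_t$, $0\le t\le1$, followed by the sets $\F\cap\{d_{C_1}\le s\}$, $s\ge0$, form a continuous increasing path that reaches $\F$. This family satisfies (C1)--(C3). The unique minimizer of $f$ is $\gamma(t)$ on $C_t$, and $x^*$ on the remaining sets. So there is a smooth convex description of $\F$ whose set of AKKT points is exactly the arc $\gamma([0,1])$.
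\end{example}

We next determine how much regularity rules out false points. Part (i) below is the lower semicontinuity theorem of \cite{BGKKT} read through Corollary \ref{criterion}; we include the short argument.

\begin{corollary}\label{analytic}
\begin{enumerate}
\item[(i)] Suppose that whenever some $g_i$ is constant on a nondegenerate segment, it is constant on the line through that segment. Then AKKT is sufficient for $g$. This applies when $g$ is real analytic on $\R^n$.
\item[(ii)] AKKT is sufficient for all convex systems of class $C^M$ if and only if $C^M$ is quasianalytic.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\F(u^k)\to C$ with $u^k\to0$, and let $x^k\in\F(u^k)$ converge to $\bar x\in C$. Take $x\in\F\setminus\{\bar x\}$ and $t\in(0,1)$, and put $v:=t(x-\bar x)$. If $g_i(\bar x+v)<0$, then $g_i(x^k+v)\le u_i^k$ for large $k$. Otherwise $g_i$ vanishes on $[\bar x,x]$, and Proposition \ref{convex}(ii) gives $g_i(x^k+v)=g_i(x^k)\le u^k_i$. Thus $\bar x+v\in C$. Letting $t\to1$, we get $C=\F$.

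(ii) If $C^M$ is quasianalytic, then (i) applies. Otherwise, take the compactly supported function of Proposition \ref{DC}, translate it so that its support starts at $0$, and integrate it twice from $-\infty$. This gives a convex $\vartheta\in C^M(\R)$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta'>0$ on $(0,\infty)$. The function $G(z,y):=\int_0^1\vartheta(y+sz)\,ds$ is convex and belongs to $C^M(\R^2)$. The system $G\le0$, $y=0$ describes the half-line $z\le0$, $y=0$. Since $\partial_zG(z,1/k)>0$ for every $z$, all feasible points are AKKT points for the objective $-z$, as in \eqref{first}.
\end{proof}

For polynomial constraints, then, AKKT is sufficient, and one may ask how accurate the stopping test is. For convex quadratic systems, the distance from a point of $\F(u)$ to $\F$ obeys only a H\"older bound, whose exponent may be arbitrarily small \cite{WP}. The distance in the opposite direction turns out to obey a linear bound, and it is the one that matters here.

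\begin{theorem}\label{rate}
\begin{enumerate}
\item[(i)] Suppose that every $g_i$ is a convex polynomial of degree at most two and that $\F$ is bounded. Then there are $\kappa,\eps_0>0$ such that, for $\eps\le\eps_0$, every $\eps$-AKKT point $x$ with weight $\lambda$ satisfies
\[
f_\lambda(x)\le\min_\F f_\lambda+\kappa\eps .
\]
In particular, no feasible point improves on $x$ by more than $\kappa\eps$ in every objective.
\item[(ii)] For every $\gamma>0$ there is a problem with a linear scalar objective, convex polynomial constraints of degree at most four, and bounded $\F$, which for arbitrarily small $\eps$ has $\eps$-AKKT points $x$ with $f(x)\ge\min_\F f+\eps^\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume that $0\in\ri\F$. Let $I_0:=\{i:g_i(0)=0\}$. For $i\in I_0$, write $g_i(x)=\ell_i(x)+\|A_ix\|^2$ with linear maps $\ell_i$ and $A_i$. We claim that, for some $\kappa_1$,
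\begin{equation}\label{inner}
d_{\F(u)}(0)\le\kappa_1|u|\quad\text{for all small $u$ with }\F(u)\ne\emptyset .
\end{equation}

Suppose not. Then there are $u^k$ with $0<\delta_k:=|u^k|\to0$ such that the points $x^k$ of least norm in $\F(u^k)$ satisfy $\|x^k\|/\delta_k\to\infty$. Pass to a subsequence along which, for each map $T$ among the $\ell_i$ and $A_i$, the ratio $\|Tx^k\|/\delta_k$ is either bounded or tends to infinity. Call $T$ {\em small} in the first case.

Let $w^k$ be the projection of $x^k$ onto the orthogonal complement of the common kernel of the small maps. Then $w^k=O(\delta_k)$, and $Tw^k=Tx^k$ for every small $T$. Whether or not $A_i$ is small, we have $\|A_iw^k\|\le\|A_ix^k\|$ for large $k$. We check that $z^k:=\frac12(x^k+w^k)$ satisfies $g_i(z^k)\le u^k_i$ for large $k$.
\begin{itemize}
\item If $i\notin I_0$, then $g_i(z^k)\le\frac12\big(u_i^k+g_i(w^k)\big)\to\frac12g_i(0)<0$.
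\item If $i\in I_0$ and $\ell_i$ is small, then $g_i(w^k)\le g_i(x^k)\le u_i^k$, and convexity applies.
\item If $i\in I_0$ and $\ell_i$ is not small, put $\beta_k:=-\ell_i(x^k)$. Since $0\le\|A_ix^k\|^2\le\beta_k+\delta_k$, we have $\beta_k/\delta_k\to+\infty$. From $\|A_iz^k\|^2\le\frac13\|A_ix^k\|^2+\|A_iw^k\|^2$ we obtain
\[
g_i(z^k)\le-\tfrac12\beta_k+\tfrac13\beta_k+O(\delta_k)\le-\delta_k .
\]
\end{itemize}
So $z^k\in\F(u^k)$ and $\|z^k\|<\|x^k\|$ for large $k$. This contradiction proves \eqref{inner}.

For $i\in I_0$, the function $g_i$ attains its maximum over $\F$ at a relative interior point, so it vanishes on $\F$. Being a polynomial, it vanishes on the span of $\F$. By Proposition \ref{convex}(ii), it is invariant under translations by this span. Choose $c>0$ with $g_i(0)\le-c$ for $i\notin I_0$, and let $L$ be a common Lipschitz constant of the $g_i$ near $\F$.

Let $u$ be small with $\F(u)\ne\emptyset$. Take $w\in\F(u)$ with $\|w\|\le\kappa_1|u|$, and put $t:=(L\kappa_1+1)|u|/c\le1$. For $\hat x\in\F$, the point $x':=(1-t)\hat x+w$ satisfies
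\[
g_i(x')=g_i(w)\le u_i\quad(i\in I_0),\qquad g_i(x')\le-tc+L\|w\|\le u_i\quad(i\notin I_0).
\]
Thus every point of $\F$ is within $\kappa_2|u|$ of $\F(u)$, for a constant $\kappa_2$. Apply this to a minimizer $\hat x$ of $f_\lambda$ on $\F$ and to the vector $u$ of Lemma \ref{basic}(i). The assertion follows from \eqref{basicineq}, because $\F(\mathbf 1)$ is compact and the $f_l$ are Lipschitz on it.

\smallskip
(ii) Let $q(a,b):=a^2(1-b)+(a^2+b^2)^2$ and $r^2:=a^2+b^2$. This polynomial is convex, since
\[
\nabla^2q\succeq\begin{pmatrix}2-2b+4r^2&-2a\\-2a&4r^2\end{pmatrix}\succeq\begin{pmatrix}1&-2a\\-2a&4a^2\end{pmatrix}\succeq0 .
\]
We construct systems $\Sigma_j$ with feasible set $\{0\}$, each with a distinguished variable $b$, having the following property. For every small $\beta>0$ there is $u$ with $|u|=O(\beta^{(3/2)^j})$ such that $\F(u)\ne\emptyset$ and $b=\beta$ on $\F(u)$.

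The system $\Sigma_0$ is the equation $b=0$. The system $\Sigma_{j+1}$ consists of two copies of $\Sigma_j$ in disjoint variables, with distinguished variables $a$ and $s$, together with the constraint $q(a,b)-s\le0$ in a new variable $b$. Its feasible set is $\{0\}$ because $q(0,b)=b^4$.

Given $\beta$, put $\alpha:=(4\beta^3/(1-4\beta))^{1/2}$. Then $\partial_bq(\alpha,\beta)=0$, so $\beta$ is the unique minimizer of the strictly convex function $q(\alpha,\cdot)$. The numbers $\alpha$ and $q(\alpha,\beta)$ are positive and $O(\beta^{3/2})$. Perturb the two copies so as to force $a=\alpha$ and $s=q(\alpha,\beta)$, and leave the new constraint unperturbed. This forces $b=\beta$ and completes the induction.

Now minimize $f:=b$ subject to $\Sigma_j$. Every point of $\F(u)$ minimizes $f$ on $\F(u)$. By Lemma \ref{basic}(ii), for $\eps:=2|u|$ there is an $\eps$-AKKT point with $f\ge\beta/2$, and $\beta/2$ is at least a constant times $\eps^{(2/3)^j}$. It remains to choose $j$ with $(2/3)^j<\gamma$.
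\end{proof}

Our last theorem shows that the AKKT points of a convex problem can be much harder to recognize than its solutions. Given a finite graph $(V,E)$, consider the following problem in the variables $z_e\in\R$ $(e\in E)$ and $y_v\in\R^2$ $(v\in V)$:
\begin{equation}\label{graph}
\min\ \sum_{e\in E}z_e\quad\text{subject to}\quad\sum_{e=\{v,w\}\in E}\Big(\sqrt{z_e^2+\|y_v-y_w\|^2}-z_e\Big)\le0,\quad y=0 .
\end{equation}
It is convex, its feasible set is $\R^E_+\times\{0\}$, and its only solution is the origin.

\begin{theorem}\label{hard}
A point $(\bar z,0)$ with all $\bar z_e>0$ is an AKKT point of \eqref{graph} if and only if there are points $P_v\in\R^2$ with $\|P_v-P_w\|=\bar z_e$ for every edge $e=\{v,w\}$. Consequently, deciding whether $(\mathbf 1,0)$ is an AKKT point of \eqref{graph} is complete for the existential theory of the reals, and in particular NP-hard.
\end{theorem}

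\begin{proof}
The inequality constraint is active at $(\bar z,0)$ and smooth nearby. With $r_e:=(z_e^2+\|y_v-y_w\|^2)^{1/2}$, its derivative with respect to $z_e$ is
\[
-\frac{\|y_v-y_w\|^2}{r_e(r_e+z_e)} .
\]
The multipliers of $y=0$ can cancel all derivatives with respect to $y$. Hence $(\bar z,0)$ is an AKKT point if and only if there are $y^k\to0$ and $\mu_k\ge0$ such that
\[
\mu_k\|y^k_v-y^k_w\|^2\to2\bar z_e^{\,2}\quad\text{for every }e=\{v,w\}\in E .
\]
Given the points $P_v$, take $y_v^k:=P_v/k$ and $\mu_k:=2k^2$. Conversely, the edge lengths of the configurations $\sqrt{\mu_k/2}\,y^k$ converge to $\bar z$. Translate each connected component so that one of its vertices is at the origin. The configurations are then bounded, and any cluster point has the required edge lengths.

The last assertion follows from Schaefer's theorem \cite{Schaefer} that realizability of a linkage in the plane, with coinciding vertices allowed, is complete for the existential theory of the reals even when all edges have unit length.
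\end{proof}

Three remarks conclude the paper.

\begin{remark}
\begin{enumerate}
\item[(i)] The number $m=2$ in Theorem \ref{classification} cannot be lowered. If $m=1$, then either $\inte\F\ne\emptyset$, or $g\ge0$ and every nonempty $\F(u)$ contains $\F$. So AKKT is sufficient for a single convex inequality, and in particular for the description $\max_ig_i\le0$.

\item[(ii)] In \cite[Theorem 3.2]{TYW}, condition AKKT$'$ cannot be replaced by AKKT, even though SCZ is assumed. Write the equation $y=0$ twice in \eqref{first}, with real multipliers $\tau_1$ and $\tau_2$. The unprimed residual of \cite{TYW} may use opposite gradients for the two copies. It then depends on $\tau_1-\tau_2$, while the complementarity sum depends on $\tau_1+\tau_2$. Both can be made zero at $(1,1/k)$, although $(1,0)$ is not optimal.

\item[(iii)] Convex polynomials of degree three do not exist, so Theorem \ref{rate} determines exactly the degrees for which the stopping test always has linear accuracy. We do not know the best exponent for a given degree $d\ge4$ and a given dimension.
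\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHM} Andreani, R., Haeser, G., Mart\'inez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization 60, 627--641 (2011)

\bibitem{AMS} Andreani, R., Mart\'inez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. 20, 3533--3554 (2010)

\bibitem{AF} Azagra, D., Ferrera, J.: Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function. Proc. Amer. Math. Soc. 130, 3687--3692 (2002)

\bibitem{BGKKT} Bank, B., Guddat, J., Klatte, D., Kummer, B., Tammer, K.: Non-Linear Parametric Optimization. Akademie-Verlag, Berlin (1982)

\bibitem{BM} Birgin, E.G., Mart\'inez, J.M.: Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM, Philadelphia (2014)

\bibitem{GJN} Giorgi, G., Jim\'enez, B., Novo, V.: Approximate Karush--Kuhn--Tucker condition in multiobjective optimization. J. Optim. Theory Appl. 171, 70--89 (2016)

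\bibitem{HS} Haeser, G., Schuverdt, M.L.: On approximate KKT condition and its extension to continuous variational inequalities. J. Optim. Theory Appl. 149, 528--539 (2011)

\bibitem{Hor} H\"ormander, L.: The Analysis of Linear Partial Differential Operators I. Springer, Berlin (1983)

\bibitem{JLD} Jeyakumar, V., Lee, G.M., Dinh, N.: New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs. SIAM J. Optim. 14, 534--547 (2003)

\bibitem{KRS} Krulikovski, E.H.M., Ribeiro, A.A., Sachine, M.: A sequential optimality condition for mathematical programs with cardinality constraints. arXiv:2008.03158 (2020)

\bibitem{Mehlitz} Mehlitz, P.: Asymptotic stationarity and regularity for nonsmooth optimization problems. J. Nonsmooth Anal. Optim. 1 (2020)

\bibitem{Nadler} Nadler, S.B., Jr.: Hyperspaces of Sets. Marcel Dekker, New York (1978)

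\bibitem{Rock} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

\bibitem{Schaefer} Schaefer, M.: Realizability of graphs and linkages. In: Pach, J. (ed.) Thirty Essays on Geometric Graph Theory, pp. 461--482. Springer, New York (2013)

\bibitem{TXS} Tuyen, N.V., Xiao, Y.-B., Son, T.Q.: On AKKT optimality conditions for cone-constrained vector optimization problems. arXiv:1902.07416 (2019)

\bibitem{TYW} Tuyen, N.V., Yao, J.-C., Wen, C.-F.: A note on approximate Karush--Kuhn--Tucker conditions in locally Lipschitz multiobjective optimization. Optim. Lett. 13, 163--174 (2019). arXiv:1711.08551

\bibitem{WP} Wang, T., Pang, J.-S.: Global error bounds for convex quadratic inequality systems. Optimization 31, 1--12 (1994)

\end{thebibliography}

\end{document}
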